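\documentclass[reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title[Certified Extrapolation under Dependence Shift]{Certified Extrapolation under Dependence Shift: Sharp Stability of Additive Structure for All Log-Concave Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent\textbf{Proposition.}
Let the training covariates have any log-concave law on $\R^d$ with well-conditioned correlations.
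If an additive function has root mean square $\varepsilon$ under this law, then each centered component has mean absolute value $O(\sqrt d\,\varepsilon)$, and the sum of these values is $O(d\log^4 d\,\varepsilon)$.
Both powers of $d$ are optimal.
No smoothness is required of the density or of the components.
The result certifies additive predictors under every change of dependence between features, including test laws singular to the training law.
For interactions of any fixed order we obtain the optimal stability exponent of the top-order components, and a polynomial shift certificate.
\end{abstract}

\maketitle

\section{Introduction}

\begin{proposition}[A certificate for every change of dependence]\label{prop:cert}
Let $P$ be a training law on $\R^d\times\R$, $d\ge2$.
Suppose its covariates have a log-concave density, and let $\kappa$ be the condition number of their correlation matrix.
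Suppose the regression function $f^*$ and the predictor $f$ are additive. Put
\[
\varepsilon=\|f-f^*\|_{L^2(P)},\qquad \Gamma=C\sqrt\kappa\,d\log^4d,
\]
where $C$ is universal.
Let the loss $\ell\ge0$ be $L$-Lipschitz in the prediction.
Let $Q$ be any test law with $\risk_Q(f^*):=\E_Q\ell(f^*(X),Y)<\infty$.
Write $P_j,Q_j$ for the laws of the $j$th feature.
\begin{enumerate}
\item[(a)] If $Q_j\le bP_j$ for all $j$, then $\risk_Q(f)\le\risk_Q(f^*)+Lb\,\Gamma\varepsilon$.
\item[(b)] If the $j$th component of $f-f^*$ is $L_j$-Lipschitz for all $j$, then
\[
\risk_Q(f)\le\risk_Q(f^*)+L\,\Gamma\varepsilon+L\sum_{j=1}^dL_jW_1(P_j,Q_j).
\]
\end{enumerate}
Neither statement holds with $\Gamma<d/20$, even when $\kappa=1$ and $Q_j=P_j$ for all $j$.
\end{proposition}

Here $\varepsilon^2$ is the excess squared risk on the training law.
The joint law of the test features does not enter the penalty.

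\subsection{Two gaps and one inequality}

Gokavarapu, Gadde, Rajasekhar and Bhargava \cite{GGRB} propose that identifiable structure should produce certificates under shift.
Two gaps separate their results from this goal.

\medskip\noindent\textbf{Gap 1: dependent features.}
Their identifiability theorem concerns a product measure.
Quantitative results for dependent features are of two main kinds.
Stone \cite{Stone} treats densities bounded above and below on a cube, with a constant exponential in $d$.
Generalized functional ANOVA is developed under related density hypotheses \cite{CGP}; see also \cite{FBGL}.
For Gaussian copulas, Guo and Zhang \cite{GZ} prove $\Var(\sum g_j)\ge\lambda_{\min}\sum\Var g_j$, where $\lambda_{\min}$ is the least eigenvalue of the Gaussian correlation matrix.
Neither kind covers the uniform law on a ball, a simplex, or a general convex set.

\medskip\noindent\textbf{Gap 2: the shift radius.}
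The certificate of \cite{GGRB} pays for a $d$-dimensional transport distance.
That distance is hard to estimate, and it does not shrink as training improves.
Dong and Ma \cite{DM} show that additive models extrapolate from Gaussian sources when the marginals agree.
Their amplification of the root mean square error is $\sqrt{d/\lambda_{\min}}$.
Transfer inequalities involving log-concave laws are known for polynomials of bounded degree \cite{KZZ}.

\medskip
Both gaps ask for a bound on the components of an additive function in terms of their sum.
We prove such a bound for the whole log-concave class and determine its exponents.
We know of no earlier bound that is uniform over this class.

\subsection{Assumptions and their scope}

\begin{assumption}[(A1) design]
The vector $X\in\R^d$, $d\ge2$, has a log-concave density $p=e^{-U}$.
Its coordinates are standardized to mean $0$ and variance $1$.
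Its covariance is $\Sigma$, with condition number $\kappa$.
We put $\nu_j=(\Sigma^{-1})_{jj}$, so that $1\le\nu_j\le\|\Sigma^{-1}\|\le\kappa$.
\end{assumption}

\begin{assumption}[(A2) structure]
The function $h$ has \emph{order $k$}: $h(x)=\sum_{|S|\le k}g_S(x_S)$ with real Borel functions $g_S$.
It is \emph{additive} if $k=1$.
\end{assumption}

The components are not assumed integrable.
We write $\sigma(h)^2=\Var h(X)$.
The law and density of $X_S$ are $P_S$ and $p_S$.

\subsection{Main contributions}

\begin{theorem}[Stability of one component]\label{thm:one}
Assume \textup{(A1)}.
Let $h(x)=g(x_j)+H(x_{-j})$ belong to $L^2(P)$, with $g,H$ Borel.
Then for $1\le r<2$,
\[
\|g-\E g(X_j)\|_{L^r(P_j)}\le \frac{C}{(2-r)^2}\sqrt{d\,\nu_j}\;\sigma(h).
\]
\end{theorem}

Summing over $j$ would give $d^{3/2}$. The true exponent is smaller.

\begin{theorem}[Stability of the whole decomposition]\label{thm:all}
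Assume \textup{(A1)}. If $h=c+\sum_jg_j(x_j)\in L^2(P)$, then
\[
\sum_{j=1}^d\|g_j-\E g_j(X_j)\|_{L^1(P_j)}\le C\sqrt\kappa\,d\log^4d\;\sigma(h).
\]
\end{theorem}

\begin{theorem}[Interactions]\label{thm:int}
Assume \textup{(A1)--(A2)} with $1\le k\le d$.
\begin{enumerate}
\item[(a)] Let $h\in L^2(P)$ and $|S|=k$.
Let $J\subset\R^S$ be a box such that $p_S\ge\eta>0$ on the $\eta$-neighborhood of $J$.
There is a function $g^-$ of order $k-1$ with
\[
\|g_S-g^-\|_{L^2(J)}\le C(k,\eta,\kappa)\,d^{k/2}\sigma(h).
\]
\item[(b)] Let $Q$ be a law on $\R^d$ with $Q_S\le bP_S$ for all $|S|\le k$. For $0<\eta\le1/2$,
\[
\E_Q\min\{|h|,1\}\le b\Bigl(\eta+(d\kappa/\eta)^{C_k}\,\E_P|h|\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proposition}[A negative result: the exponents are forced]\label{prop:neg}
The factors $\sqrt d$ in Theorem~\ref{thm:one}, $d$ in Theorem~\ref{thm:all}, and $d^{k/2}$ in Theorem~\ref{thm:int}\textup{(a)} are necessary when $\Sigma=I$.
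At $r=2$, no bound depending only on $d$ and $\kappa$ holds in Theorem~\ref{thm:one}.
\end{proposition}

\subsection{A failure of Gaussian intuition}

Isotropic log-concave laws often obey Gaussian inequalities up to logarithms.
This suggests the constants $1$ and $\sqrt d$ in Theorems~\ref{thm:one} and~\ref{thm:all}.
Both guesses are wrong by a factor $\sqrt d$.
A log-concave law can concentrate near a curved additive hypersurface, and its covariance does not detect this.
The theorems determine how strong this concentration can be.

\subsection{Plan}
Section~\ref{sec:pre} collects geometric tools.
Sections~\ref{sec:I}, \ref{sec:II} and~\ref{sec:III} prove the three theorems in order.
Section~\ref{sec:fail} proves the lower bounds.
Section~\ref{sec:ex} applies the certificate.

\section{Preliminaries}\label{sec:pre}

Constants $c,C$ are universal unless a dependence is displayed.
The vector $G$ is standard Gaussian.
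Isotropic means centered with identity covariance.

\subsection{Quoted facts}

We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, and the following facts.

\begin{enumerate}
\item[(F1)] Let $r$ be a log-concave density on $\R$ with distribution function $F$.
Then $r\circ F^{-1}$ is concave on $(0,1)$ \cite{Bob}.
If $r$ is isotropic, then $r(t)\le\min\{1,Ce^{-c|t|}\}$.
An isotropic log-concave density on $\R^n$ is at most $C_n$.
On the centered ball of radius $1/9$ it is at least $e^{-Cn}$ times its supremum \cite{LV}.
Any density on $\R$ bounded by $M$ has variance at least $1/(12M^2)$.
\item[(F2)] Put $\bar U=U-\E U(X)$.
Then $\E\bar U(X)^2\le d$, and $\E e^{\lambda\bar U(X)}\le e^{d\lambda^2}$ for $|\lambda|\le1/2$ \cite{FMW}.
\item[(F3)] An isotropic log-concave vector $Z\in\R^n$, $n\ge2$, has Poincar\'e constant at most $C\log n$ \cite{K23}.
For every gauge, symmetric or not, $\E\|G\|\le C\log n\,\E\|Z\|$ \cite[Theorem 1.5]{BK}.
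\item[(F4)] If the density of $Z$ is $e^{-|z|^2/2}$ times a log-concave function, then $Z$ is a $1$-Lipschitz image of $G$ \cite{Caf}.
So its Poincar\'e constant is at most $1$.
By the Maurey--Pisier inequality \cite{Pis} and Gaussian covariance comparison, every $\Lambda$-Lipschitz $\Psi\colon\R^n\to\R^n$ and every norm satisfy
\[
\E\|\Psi(Z)-\E\Psi(Z)\|^2\le(\pi\Lambda/2)^2\,\E\|G\|^2 .
\]
Also $\E\|G\|^2\le C(\E\|G\|)^2$.
\end{enumerate}

\subsection{Boundary normals}

The method of this subsection comes from OpenAI's proof of the logarithmic Brunn--Minkowski inequality \cite{OAI}.
The next lemma consists of its moment, density and tensor lemmas, with evenness replaced by centering.
We give the proof because our measures are not even.
The field $\tau$ is Fathi's Stein kernel \cite{Fat}.

\begin{lemma}[Tensor estimate, after \cite{OAI}]\label{lem:tensor}
Let $\mu=e^{-V}dx$ be a centered probability on $\R^n$, with $V$ smooth and $D^2V\succeq\epsilon I$, $\epsilon>0$.
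Let $\delta$ be the adjoint of the gradient in $L^2(\mu)$, acting on matrices by rows.
There is a smooth, bounded, positive definite matrix field $\tau$ with $\delta\tau=x$ and the following properties.
For $u\in C_c^\infty$ put $B=\tau D^2u\,\tau$, $W=\delta B$ and $w=\delta W$. Then
\begin{equation}\label{eq:tensor}
\E w^2\ge\E\ip{D^2V\,W}{W}+\E\tr(D^2V\,B\tau^{-1}B).
\end{equation}
The functions $w$ are dense in the orthogonal complement of the affine functions.
\end{lemma}

\begin{proof}
\emph{Coordinates.}
Restrict $\mu$ to the ball of radius $R$ and center it by an exponential tilt, obtaining $\mu_R$.
The tilt tends to zero as $R\to\infty$.
By \cite[Theorem 1.1]{BB} and \cite[Proposition 3.1, Remark 3.5]{K14}, there is a smooth convex $\varphi_R$ whose gradient pushes $e^{-\varphi_R}dy$ to $\mu_R$, and $D^2\varphi_R\preceq(4/\epsilon)I$.
Place its minimum at $0$.
For $x=\nabla\varphi_R(y)$ we have $\ip xy\ge0$ and $\E\ip xy=n$.
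Convexity gives $\varphi_R(y')-\varphi_R(0)\ge\ip x{y'}_+-\ip xy$.
Averaging over $y$ gives
\[
c_\mu|y'|-n\le\varphi_R(y')-\varphi_R(0)\le2|y'|^2/\epsilon .
\]
Hence $\varphi_R(0)$ is bounded, and a subsequence converges in $C^1_{\rm loc}$ to a convex $\varphi$ with the same Hessian bound.
By dominated convergence, $\nabla\varphi$ pushes $e^{-\varphi}dy$ to $\mu$.
Both densities are positive and locally Lipschitz on all of $\R^n$.
The regularity theorem of \cite{CF}, applied repeatedly, shows that $\nabla\varphi$ is a smooth diffeomorphism of $\R^n$.
Put $x=\nabla\varphi(y)$ and $\tau=D^2\varphi$.

\emph{Identities.}
Sum over repeated indices.
Write $\partial^i=\partial/\partial x_i$ and $\partial_i=\partial/\partial y_i=\tau_{ij}\partial^j$.
Their adjoints are $\delta^i=\partial^iV-\partial^i$ and $\delta_i=x_i-\partial_i$.
Thus $\delta_iF=\delta^j(\tau_{ij}F)$, and $F=1$ gives $\delta\tau=x$.
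Write $V^{ij}=\partial^i\partial^jV$.
The commutators $[\partial^i,\delta^j]=V^{ij}$ and $[\partial_i,\delta_j]=\tau_{ij}$ give, for compactly supported smooth fields,
\begin{align}
\E(\delta^iF_i)(\delta^jF'_j)&=\E(\partial^jF_i)(\partial^iF'_j)+\E V^{ij}F_iF'_j,\label{eq:x}\\
\E(\delta_iF^i)(\delta_jF'^j)&=\E(\partial_jF^i)(\partial_iF'^j)+\E\tau_{ij}F^iF'^j.\label{eq:y}
\end{align}
Put $A=\delta_k\partial^k$, $H^{ij}=\partial^i\partial^ju$ and $R_i^j=\tau_{ia}H^{aj}$.
The second commutator gives
\[
W_i=\delta^jB_{ij}=\delta_kR_i^k=\partial_i(A-1)u,\qquad w=A(A-1)u .
\]
In particular $M_{ij}=\partial_jW_i$ is symmetric.
Write $|M|^2=\tr(\tau^{-1}M\tau^{-1}M)$ and $|H|^2=\tr(\tau H\tau H)$.

\emph{The inequality.}
By \eqref{eq:x}, $\E w^2=\E|M|^2+\E V^{ij}W_iW_j$.
Let $\mathcal E$ be the last term of \eqref{eq:tensor}.
We must show $\E|M|^2\ge\mathcal E$.
Evaluate $m=\E M_{ij}H^{ij}$ by \eqref{eq:y} and by \eqref{eq:x}:
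\begin{align*}
m&=\E(\delta_kR_i^k)(\delta_jH^{ij})=\E(\partial_jR_i^k)(\partial_kH^{ij})+\E|H|^2,\\
m&=\E(\delta^jB_{ij})(\delta^kR^i_k)=\E(\partial^kB_{ij})(\partial^jR^i_k)+\mathcal E .
\end{align*}
The two derivative terms are invariant under dual linear changes of $x$ and $y$.
At a given point we may therefore take $\tau=I$.
Put $T_{ijk}=\partial^i\partial^j\partial^ku$ and $\Pi_{ijk}=H^{ia}\partial_a\partial_j\partial_k\varphi$.
Let $S$ be the symmetrization of $\Pi$.
Then $3|S|^2=|\Pi|^2+2\Pi_{jik}\Pi_{ijk}$ and $|\Pi|\ge|S|$.
The two derivative terms add up to
\begin{multline*}
(T_{ijk}+\Pi_{kij})T_{ijk}+(T_{ijk}+\Pi_{jik}+\Pi_{ijk})(T_{ijk}+\Pi_{ijk})\\
=2|T|^2+4\ip TS+\tfrac32|S|^2+\tfrac12|\Pi|^2\ge2|T+S|^2\ge0 .
\end{multline*}
So $\mathcal E\le2m-\E|H|^2\le\E|M|^2$.

\emph{Density.}
The operator $A$ is the weighted Laplacian of $\mu$ and the metric $\tau^{-1}$ in $x$.
This metric is complete because $\tau$ is bounded.
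Hence $A$ and its powers are essentially self-adjoint on $C_c^\infty$ \cite{Che}, and $C_c^\infty$ is a core for $A(A-1)$.
Let $g\in L^2(\mu)$ be orthogonal to every $w$.
Then $g$ lies in the kernel of $A(A-1)$, so there are test functions $u_l\to g$ with $A(A-1)u_l\to0$.
Two integrations by parts give $\E uw=\E|H|^2$.
Thus $D^2u_l\to0$ locally in $L^2$, and $g$ is affine.
Conversely, each $w$ is orthogonal to the affine functions.
\end{proof}

For a convex body $K$ with barycenter $0$, let $\|\cdot\|_K$ be its gauge and $a_K=\nabla\|\cdot\|_K$.

\begin{lemma}[Normals are spread out]\label{lem:normal}
Let $Z$ be uniform on a convex body $K\subset\R^n$, $n\ge2$, with mean $0$ and covariance $\Sigma_K$.
For every $\theta\in\R^n$,
\[
n\,\E\ip{a_K(Z)}\theta^2\le\ip{\Sigma_K^{-1}\theta}\theta,\qquad
\frac{|K\setminus(K-\theta)|}{|K|}\le\frac12\sqrt{n\ip{\Sigma_K^{-1}\theta}\theta}.
\]
\end{lemma}

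\begin{proof}
Let $\theta\ne0$.
First let $K=\bigcap_i\{\ip{a_i}x\le1\}$ be a polytope, with one constraint for each facet $K_i$.
For $q\ge1$ put
\[
\phi_i=e^{q(\ip{a_i}x-1)},\qquad V=\frac{|x|^2}{2q}+\sum_i\phi_i,\qquad z_i=\ip{a_i}\theta,\qquad F=q\sum_iz_i\phi_i .
\]
The law $\mu_q\propto e^{-V}$ has mean $m_q\to0$ and covariance $\Sigma_q\to\Sigma_K$ as $q\to\infty$.
Apply Lemma~\ref{lem:tensor} after translating by $m_q$. With expectations under $\mu_q$,
\[
\E Fw=q^2\sum_iz_i\E\phi_i\ip{a_i}W=q^3\sum_iz_i\E\phi_i\ip{Ba_i}{a_i}.
\]
We have $D^2V\succeq q^2\sum\phi_ia_ia_i^\top$ and $\ip{Ba}a^2\le\ip{\tau a}a\ip{B\tau^{-1}Ba}a$.
Apply Cauchy--Schwarz to both sums and use \eqref{eq:tensor}.
This gives $(\E Fw)^2(\alpha^{-1}+\beta^{-1})\le\E w^2$, where
\[
\alpha=q^2\sum_iz_i^2\E\phi_i,\qquad
\beta=q^4\sum_iz_i^2\E\phi_i\ip{\tau a_i}{a_i}=q^3\sum_iz_i^2\E\phi_i\ip{a_i}{x-m_q}.
\]
The last equality uses $\delta\tau=x-m_q$.
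By density, the squared distance from $F$ to the affine functions is at most $\alpha\beta/(\alpha+\beta)$.

The function $F-\partial_\theta V$ is linear.
Also $\E\partial_\theta V=0$, $\E x\,\partial_\theta V=\theta$, and $\E(\partial_\theta V)^2=\E\partial_\theta^2V\ge\alpha$.
So the same squared distance is at least $\alpha-\ip{\Sigma_q^{-1}\theta}\theta$. Therefore
\[
\ip{\Sigma_q^{-1}\theta}\theta\ge\alpha^2/(\alpha+\beta).
\]
Substitute $s=q(\ip{a_i}x-1)$ and use $\int e^se^{-e^s}ds=1$.
Dominated convergence applies, since $2V\ge\phi_i+(\|x\|_K-1)_+$.
It shows that both $q\E\phi_i$ and $q\E\phi_i\ip{a_i}{x-m_q}$ tend to
\[
\frac{|K_i|}{|a_i||K|}=n\Pr(a_K(Z)=a_i).
\]
Thus $\alpha/q$, $\beta/q^2$ and $\alpha^2/(\alpha+\beta)$ all tend to $n\E\ip{a_K(Z)}\theta^2$.
This proves the first bound for polytopes.
A general $K$ is a limit of centered polytopes, and the gradients of their gauges converge boundedly almost everywhere.

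For the second bound, each chord parallel to $\theta$ loses length at most $|\theta|$.
By Cauchy's projection formula, the lost fraction of volume is at most $\frac n2\E|\ip{a_K(Z)}\theta|$.
Apply the first bound.
\end{proof}

\subsection{Lifting, overlap, and chaining}\label{sub:lift}

We use the standard lifting of a log-concave function to a convex body, normalized at the mean of $U$.
Take $U$ lower semicontinuous. For an integer $m\ge2d$ put
\[
K=\{(x,y)\in\R^d\times\R^m:\ |y|\le1-\bar U(x)/m\}.
\]
Let $Z=(X',Y')$ be uniform on $K$.
The density of $X'$ is $p'=p\,\omega/\E\omega(X)$, where
\[
\omega=e^{\bar U}(1-\bar U/m)_+^m,\qquad 1-\bar U^2/m\le\omega\le1 .
\]
The lower bound is trivial for $|\bar U|>m$, and otherwise follows from $e^{\bar U}\ge(1+\bar U/m)^m$.
By (F2), $\E\omega(X)\ge1/2$.
The covariance $\Sigma_K$ is block diagonal, by symmetry in $y$.
Let $\Sigma'$ be its first block. Then
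\begin{equation}\label{eq:lift}
p\,\omega\le p'\le2p,\qquad \Sigma/48\preceq\Sigma'\preceq2\Sigma .
\end{equation}
For the lower bound on $\Sigma'$, the density of $\ip\theta{X'}$ is at most $2\ip{\Sigma\theta}\theta^{-1/2}$, and (F1) applies.

Let $s_T$ denote the vector $s$ with the entries outside $T$ set to zero.
The mixed difference is $\Delta^S_sh(x)=\sum_{T\subset S}(-1)^{|S\setminus T|}h(x+s_T)$.
It annihilates every function that omits a variable of $S$.
For $s,t\in\R^S$ define the \emph{overlap}
\[
O(s,t)=\int\min_{T\subset S}p(t+s_T,w)\,dw,
\]
where $w$ ranges over the other coordinates.

\begin{lemma}[Overlap]\label{lem:overlap}
Let $|S|=k\ge1$.
\begin{enumerate}
\item[(a)] $O$ is jointly log-concave, $O(0,\cdot)=p_S$, and $O$ is nonincreasing in each coordinate of $s\ge0$.
\item[(b)] If $h-g(x_S)$ is a sum of functions each omitting a variable of $S$, then
$\int|\Delta^S_sg(t)|^2O(s,t)\,dt\le4^k\sigma(h)^2$.
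\item[(c)] With $s_0=c_k(d\max_{j\in S}\nu_j)^{-1/2}$, some $t_*$ satisfies $|t_*|\le3\sqrt k$ and $O(s_0\one,t_*)\ge c_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
A minimum of log-concave functions is log-concave.
The minimum of $p$ over a box is attained at a vertex.
These facts and Pr\'ekopa's theorem give (a).
For (b), write $\Delta^S_sg=\Delta^S_s(h-\E h)$ and bound the minimum by the density at each vertex.

For (c), take $m=2d$.
By Lemma~\ref{lem:normal} and \eqref{eq:lift}, translation by $s_0\one_T$ loses at most a fraction $2^{-k-1}$ of $K$, if $c_k$ is small.
So the $2^k$ translates intersect in at least half the volume of $K$.
The fibers of $K$ are concentric balls.
Hence $\int\min_Tp'(x+s_0\one_T)\,dx\ge1/2$, and $\int O(s_0\one,t)\,dt\ge1/4$.
Since $O\le p_S$, the region $|t|>3\sqrt k$ contributes at most $1/9$.
\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Let $J=\prod_{j=1}^kJ_j$ be a bounded box and $N\ge1$ an integer.
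Suppose $\int_{J\cap(J-s)}|\Delta_sg|^2\le a^2$ whenever $0\le s_j\le|J_j|/N$ for all $j$, where $\Delta_s$ acts in all $k$ variables.
Then $\|g-g^-\|_{L^2(J)}\le2^{k/2}N^ka$ for some $g^-$ of order $k-1$.
\end{lemma}

\begin{proof}
A mixed difference over a sub-box is a sum of $N^k$ mixed differences over its congruent cells.
By Minkowski's inequality, $\int_{J\cap(J-s)}|\Delta_sg|^2\le N^{2k}a^2$ for all $s\in J-J$.
Integrate in $s$ and use $|J-J|=2^k|J|$.
By Fubini, some $t'\in J$ satisfies $\int_J|\Delta_{t'-t}g(t)|^2dt\le2^kN^{2k}a^2$.
As a function of $t$, this difference is $\pm g$ plus a function of order $k-1$.
\end{proof}

\section{Core result I}\label{sec:I}

Lemma~\ref{lem:overlap} gives a large overlap at one point.
Joint log-concavity carries it to every quantile.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $S=\{j\}$, so that $s_0=c(d\nu_j)^{-1/2}$.
For $i\in\mathbb Z$, let $\xi_i$ be the quantile of $P_j$ at level $2^{i-1}$ if $i\le0$, and at level $1-2^{-i-1}$ if $i\ge0$.
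Put $J_i=[\xi_{i-1},\xi_{i+1}]$ and $\pi_i=p_j(\xi_i)$.

The function $I=p_j\circ F^{-1}$ of (F1) is positive and concave.
So $I(u)/u$ decreases and $I(u)/(1-u)$ increases.
It follows that $c\pi_i\le p_j\le C\pi_i$ on $[\xi_{i-2},\xi_{i+2}]$.
The four quantile intervals in this range therefore have comparable lengths.
By (F1), also $|\xi_i|\le C(1+|i|)$.

Fix $t\in J_i$.
Put $t'=\xi_{i+2}$ if $t\ge t_*$, and $t'=\xi_{i-2}$ otherwise.
Then $t=(1-\lambda)t'+\lambda t_*$ with $c|J_i|/(1+|i|)\le\lambda\le1$.
Since $p_j\le1$,
\[
O(\lambda s_0,t)\ge O(0,t')^{1-\lambda}O(s_0,t_*)^\lambda\ge c\,\pi_i .
\]
By monotonicity, $O(s,t)\ge c\pi_i$ for all $t\in J_i$ and $0\le s\le cs_0|J_i|/(1+|i|)$.
Apply Lemma~\ref{lem:overlap}(b), and then Lemma~\ref{lem:chain} with $N\le C(1+|i|)/s_0$.
We obtain constants $\gamma_i$ such that
\[
\|(g-\gamma_i)\one_{J_i}\|_{L^2(P_j)}\le C(1+|i|)D,\qquad D=\sigma(h)/s_0 .
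\]
The interval $J_i\cap J_{i+1}$ has mass at least $c2^{-|i|}$.
Hence $|\gamma_{i+1}-\gamma_i|\le C(1+|i|)2^{|i|/2}D$.
Summing gives the same bound for $|\gamma_i-\gamma_0|$.
Thus the last display holds with $\gamma_0$ in place of $\gamma_i$.
By H\"older's inequality,
\[
\|g-\gamma_0\|_{L^r(P_j)}\le CD\sum_{i\in\mathbb Z}(1+|i|)2^{-|i|(1/r-1/2)}\le\frac{CD}{(2-r)^2}.
\]
Replacing $\gamma_0$ by the mean costs a factor $2$.
\end{proof}

\section{Core result II}\label{sec:II}

We now test all components with one vector field.
Its mean is controlled by Lemma~\ref{lem:normal}.
Its fluctuation is controlled by comparison with a Gaussian.

\subsection{Lipschitz images in an arbitrary norm}

For the identity map, a sharper form of the next lemma is due to Eldan and Lehec \cite{EL}.
Our proof uses the proximal sampler and its known variance contraction \cite{CCSW}.

\begin{lemma}\label{lem:lip}
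Let $Z\in\R^n$, $n\ge2$, be isotropic and log-concave.
Let $\Phi\colon\R^n\to\R^n$ be $\Lambda$-Lipschitz for the Euclidean metric. For every norm,
\[
\bigl(\E\|\Phi(Z)-\E\Phi(Z)\|^2\bigr)^{1/2}\le C\Lambda\log^2n\;\E\|G\| .
\]
\end{lemma}

\begin{proof}
Let $Y=Z+G$ with $G$ independent of $Z$. Define
\[
\Phi_0=\Phi-\E\Phi(Z),\qquad\Psi_l(Y)=\E[\Phi_l(Z)\mid Y],\qquad\Phi_{l+1}(Z)=\E[\Psi_l(Y)\mid Z].
\]
Both conditional laws satisfy (F4).
The derivative of $\Psi_l$ at $y$ is the cross-covariance of $\Phi_l(Z)$ and $Z$ given $Y=y$.
By the conditional Poincar\'e inequality, its operator norm is at most the Lipschitz constant of $\Phi_l$.
The same argument applies to $\Phi_{l+1}$.
So all these maps are $\Lambda$-Lipschitz.
Put $a=(\E\|G\|^2)^{1/2}$. Two conditional applications of (F4) give
\begin{equation}\label{eq:tel}
(\E\|\Phi_l(Z)\|^2)^{1/2}\le(\E\|\Phi_{l+1}(Z)\|^2)^{1/2}+\pi\Lambda a .
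\end{equation}

Let $C_P$ be the Poincar\'e constant of $Z$.
For scalar $\psi$ we have $|\nabla_z\E\psi(z+G)|^2\le\Var\psi(z+G)$.
Therefore $\Var\E[\psi(Y)\mid Z]\le C_P\,\E\Var(\psi(Y)\mid Z)$.
Equivalently, $\Var\E[\psi(Y)\mid Z]\le\frac{C_P}{1+C_P}\Var\psi(Y)$.
Apply this to each coordinate, starting from $\E|\Phi_0|^2\le n\Lambda^2$.
For $l=\lceil(1+C_P)\log n\rceil$ we get $\E|\Phi_l|^2\le\Lambda^2$.
Jensen's inequality gives $\|y\|\le a|y|$, so $\E\|\Phi_l\|^2\le\Lambda^2a^2$.
Sum \eqref{eq:tel}, and use $l\le C\log^2n$ from (F3).
\end{proof}

\subsection{One test function for all components}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By Theorem~\ref{thm:one}, we may assume that $d\ge27$ and that each $g_j$ is integrable and centered.
Use the lift of Section~\ref{sub:lift} with $m=\lceil16d\log d\rceil$ and $n=d+m$.
Put $z_0=\E Z$ and $K_0=K-z_0$.

\emph{Step 1: a density that vanishes on the boundary.}
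Put $\chi(z)=(1-\|z-z_0\|_{K_0}^n)_+$.
This function is Lipschitz on $\R^n$ and concave on $K$.
Let $\zeta$ be independent of $Z$, with density $2\zeta$ on $[0,1]$.
The layer-cake formula shows that $2\chi/|K|$ is the density of
\[
\widetilde Z=z_0+\zeta^{1/n}(Z-z_0).
\]
For $j\le d$, let $r_j$ be the density of $\widetilde Z_j$.
It is log-concave, and $r_j\le2p'_j\le4p_j$.

We claim that $\|r_j-p'_j\|_1\le C/n$.
Let $f$ be the density of $Z_j-z_{0,j}$.
The functions $y\mapsto e^yf(\pm e^y)$ are unimodal, and bounded by $C$ by (F1).
So their total variation is at most $C$.
Dilation by $\zeta^{1/n}$ translates them by $n^{-1}\log\zeta$.
Averaging over $\zeta$ proves the claim.

\emph{Step 2: the exceptional sets.}
By (F2), $\Pr(\bar U(X)^2>8d\log d)\le2d^{-2}$.
Off this event $\omega\ge1/2$, and so $p\le2p'$.
For $E_j=\{p_j>8r_j\}$ this gives
\[
P_j(E_j)\le\frac2{d^2}+\frac Cn+2\int_{E_j}r_j\le\frac Cd+\frac14P_j(E_j).
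\]
Hence $P_j(E_j)\le C/d$.
Let $\gamma_j$ be a median of $g_j$ under $r_j$. Then $|\gamma_j|\le8\|g_j\|_{L^1(P_j)}$.
Use H\"older's inequality and Theorem~\ref{thm:one} with $1/r=1/2+1/\log d$.
This gives $\int_{E_j}|g_j-\gamma_j|p_j\le C\sqrt\kappa\log^2d\,\sigma(h)$. Consequently
\begin{equation}\label{eq:reduce}
\sum_j\|g_j\|_{L^1(P_j)}\le2\sum_j\|g_j-\gamma_j\|_{L^1(P_j)}
\le16\sum_j\int|g_j-\gamma_j|r_j+C\sqrt\kappa\,d\log^2d\,\sigma(h).
\end{equation}

\emph{Step 3: the field.}
Put $s_j=\operatorname{sign}(g_j-\gamma_j)$.
On ties, give $s_j$ a constant value in $[-1,1]$ for which $\int s_jr_j=0$.
On the interior of the support of $r_j$ define
\[
v_j(t)=\frac1{r_j(t)}\int_{-\infty}^ts_jr_j .
\]
Let $F$ be the distribution function of $r_j$. Put $u=F(t)$ and $I=r_j\circ F^{-1}$.
Concavity of $I$ gives
\[
|v_j(t)|\le\frac{\min\{u,1-u\}}{I(u)}\le\frac1{\sup I},\qquad
\Bigl|\frac{r_j'(t)}{r_j(t)}\Bigr|=|I'(u)|\le\frac{I(u)}{\min\{u,1-u\}} .
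\]
The variance of $r_j$ is at most $4$, so $|v_j|\le C$.
Since $v_j'=s_j-v_jr_j'/r_j$, also $|v_j'|\le2$.
Thus $v_j$ is Lipschitz however rough $g_j$ may be.
Extend it continuously to $\R$ by constants, and put
\[
\Phi(z)=(v_1(z_1),\dots,v_d(z_d),0),\qquad\rho=\operatorname{div}(\chi\Phi).
\]
The function $\rho$ is bounded and supported in $K$. For smooth $g$,
\[
\E g(Z_j)\rho(Z)=-\E g'(Z_j)v_j(Z_j)\chi(Z)=-\frac12\int g'v_jr_j=\frac12\int g\,s_jr_j .
\]
The equality of the outer terms extends by density to $g\in L^1(P_j)$.
Sum over $j$, and use $\E\rho(Z)=0$ and $p'\le2p$:
\begin{equation}\label{eq:test}
\sum_j\int|g_j-\gamma_j|r_j=2\,\E\bigl[(h(X')-\E h(X))\rho(Z)\bigr]\le2\sqrt2\,\sigma(h)\,\|\rho(Z)\|_2 .
\end{equation}

\emph{Step 4: the size of $\rho$.}
Put $\theta=\E\Phi(Z)$, $a=a_{K_0}(Z-z_0)$, and $\|y\|=\max\{\|y\|_{K_0},\|{-y}\|_{K_0}\}$.
A gradient of the gauge satisfies $|\ip ay|\le\|y\|$. Hence
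\[
|\rho(Z)|\le2d+n|\ip a\theta|+n\|\Phi(Z)-\theta\| .
\]
By \eqref{eq:lift} and $|v_j|\le C$, we have $\ip{\Sigma_K^{-1}\theta}\theta\le C\kappa d$.
Lemma~\ref{lem:normal} gives $\E\ip a\theta^2\le C\kappa$.

Now pass to coordinates in which $Z$ is isotropic.
The field becomes $\Sigma_K^{-1/2}\Phi(z_0+\Sigma_K^{1/2}\,\cdot)$.
Only the block $\Sigma'$ acts, so this map is $C\sqrt\kappa$-Lipschitz.
Since $\|Z-z_0\|_{K_0}\le1$, (F3) gives $\E\|\Sigma_K^{1/2}G\|\le C\log n$.
By Lemma~\ref{lem:lip}, $(\E\|\Phi(Z)-\theta\|^2)^{1/2}\le C\sqrt\kappa\log^3n$. Therefore
\[
\|\rho(Z)\|_2\le C\sqrt\kappa\,n\log^3n\le C\sqrt\kappa\,d\log^4d .
\]
Insert this in \eqref{eq:test} and \eqref{eq:reduce}.
\end{proof}

\subsection{Risk under shift: the certificate}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Let $h=f-f^*=\E_Ph+\sum_jg_j$ with centered components.
Standardizing the features changes none of the norms in Theorem~\ref{thm:all}. For every $Q$,
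\[
\risk_Q(f)-\risk_Q(f^*)\le L\,\E_Q|h|\le L\Bigl(\varepsilon+\sum_j\E_{Q_j}|g_j|\Bigr).
\]
In case (a), $\E_{Q_j}|g_j|\le b\,\E_{P_j}|g_j|$ and $b\ge1$.
In case (b), $\E_{Q_j}|g_j|\le\E_{P_j}|g_j|+L_jW_1(P_j,Q_j)$.
Apply Theorem~\ref{thm:all} and enlarge $C$.
The lower bound on $\Gamma$ is proved in Section~\ref{sub:barrier}.
\end{proof}

\section{Core result III}\label{sec:III}

\subsection{Identifiable interactions}

\begin{proof}[Proof of Theorem~\ref{thm:int}\textup{(a)}]
Constants here depend on $k,\eta,\kappa$.
The $\eta$-ball about each point of $J$ has $P_S$-mass at least $c$.
By Chebyshev's inequality, $J\subset[-C,C]^k$.
Take $s_0\ge c/\sqrt d$ and $t_*$ from Lemma~\ref{lem:overlap}.
For a small constant $\lambda$ and every $t\in J$, the point $t'=(t-\lambda t_*)/(1-\lambda)$ is within $\eta$ of $t$. Hence
\[
O(\lambda s_0\one,t)\ge p_S(t')^{1-\lambda}O(s_0\one,t_*)^\lambda\ge c .
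\]
Every other term of $h$ omits a variable of $S$.
So Lemma~\ref{lem:overlap} gives $\int_J|\Delta^S_sg_S|^2\le C\sigma(h)^2$ for $s\in[0,\lambda s_0]^k$.
Apply Lemma~\ref{lem:chain} with $N\le C\sqrt d$.
\end{proof}

\subsection{Extrapolation of interactions}

A difference in one variable lowers the order in the other variables.
This permits an induction over sections.
For $S=\emptyset$, a marginal density means the total mass.

\begin{lemma}\label{lem:path}
Let $M\ge\max\{d,2\}$ be an integer, and let $q,q'$ be log-concave functions on $\R^d$.
Suppose $q$ is supported in $[-M,M]^d$, its marginals satisfy $q_S\le M$ for $|S|\le k$, and $q(x)\le q'(x+u)$ whenever $|u|_\infty\le1/M$.
Let $Q$ be a finite measure on
\[
\cG(q,M)=\{y:\ q_S(y_S)\ge1/M\text{ for all }|S|\le k\},
\]
whose marginals of size at most $k$ have densities at most $b$.
Then every $h$ of order $k$ satisfies $\int|h|\,dQ\le bM^{C_k}\int|h|q'$.
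\end{lemma}

\begin{proof}
We may assume $\cG(q,M)\ne\emptyset$, so $\int q\ge1/M$.
The case $k=0$ is then immediate. Let $k\ge1$.

Put $M'=(2M)^{2k+1}$. The set $\cG(q,M')$ is convex and contains $\cG(q,M)$.
Its complement has $q$-mass at most $(M+1)^k(2M)^k/M'\le1/(2M)$.
Let $\mu$ be the probability proportional to $q$ on $\cG(q,M')$.
Then $\mu\le2Mq$, and its marginals of size at most $k$ have densities at most $2M^2$.

Put $N=4M^2$.
For $x\in\cG(q,M')$ and $y\in\cG(q,M)$, put $s=(y-x)/N$ and $z^l=x+ls$.
Then $|s|_\infty\le1/M$, $z^l\in\cG(q,M')$, and
\[
h(y)=h(x)+\sum_{l=0}^{N-1}\ \sum_{1\le|T|\le k}\Delta^T_sh(z^l).
\]
Integrate absolute values against $\mu(dx)Q(dy)$.
The first term contributes at most $2Mb\int|h|q'$.
There are at most $N(M+1)^k$ other terms. Fix one, and put $\lambda=l/N$.

Suppose $\lambda\ge1/2$, and fix $x$.
The image of $Q$ under $y\mapsto z^l$ has marginal densities at most $2^kb$.
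Disintegrate it as $\int Q^t\,dt$ along $t=z^l_T$.
For almost every $t$, the marginals of $Q^t$ of size at most $k-|T|$ have densities at most $2^kb$.
The step $s_T=s(t)=(t-x_T)/(\lambda N)$ is determined by $t$.
The function $w\mapsto\Delta^T_{s(t)}h(t,w)$ has order $k-|T|$.
Apply the induction hypothesis to it, with parameter $M'$, measure $Q^t$, and the pair
\[
q(t,\cdot),\qquad\inf_{|u|_\infty\le1/M}q'(t+u,\cdot).
\]
Its hypotheses hold because the marginals of $q(t,\cdot)$ are sections of the marginals of $q$.
Integrating in $t$ bounds our term by
\[
bM^{C'_k}\sum_{T'\subset T}\iint(|h|q')\bigl(t+s(t)_{T'},w\bigr)\,dw\,dt .
\]
Each map $t\mapsto t+s(t)_{T'}$ is affine with Jacobian at least $2^{-k}$.
So the term is at most $4^kbM^{C'_k}\int|h|q'$, uniformly in $x$.

If $\lambda<1/2$, fix $y$ and repeat the argument with $\mu$ in place of $Q$.
The density bound is $2^{k+1}M^2$, and $s(t)=(y_T-t)/((1-\lambda)N)$.
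Integration in $y$ then costs the total mass of $Q$, which is at most $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}\textup{(b)}]
By (F1), $p\ge e^{-Cd}\sup p$ on the centered ball of radius $1/(9\sqrt\kappa)$.
For $u$ in this ball and $0<\lambda<1$, log-concavity gives $p((1-\lambda)x+\lambda u)\ge e^{-Cd\lambda}p(x)$.
Take $\lambda=9\sqrt{\kappa d}/M_0$ with $M_0$ large, and define
\[
q(x)=\one_{[-M_0,M_0]^d}(x)\inf_{|u|_\infty\le1/M_0}p(x+u).
\]
This function is log-concave, $q\le p$, and $\int q\ge e^{-Cd\lambda}(1-\lambda)^d-d/M_0^2$.
Choose $M_0\le(d\kappa/\eta)^{C_k}$ so that $\int(p-q)\le\eta':=\eta/(2(d+1)^k)$.
Then choose an integer $M\le(d\kappa/\eta)^{C_k}$ that exceeds $d$, $(2M_0)^k/\eta'$ and every $\sup p_S$ with $|S|\le k$.
This is possible since $p_S\le C_k\kappa^{k/2}$.

For each such $S$ we have $P_S(q_S<1/M)\le\eta'+(2M_0)^k/M\le2\eta'$.
So $Q$ gives mass at most $b\eta$ to the complement of $\cG(q,M)$.
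Apply Lemma~\ref{lem:path} to the restriction of $Q$ to $\cG(q,M)$, with $q'=p$ and density bound $bM$.
\end{proof}

\section{Failure modes and a barrier}\label{sec:fail}

The last two subsections prove Proposition~\ref{prop:neg}.

\subsection{Conditioning alone is not enough}
Let $X$ be uniform on $[0,1]^2\cup[1,2]^2$. Its correlation is $3/4$.
The additive function $\one\{x_1>1\}-\one\{x_2>1\}$ vanishes almost surely.
Under the product of the marginals its mean absolute value is $1/2$.
So log-concavity cannot simply be dropped.

\subsection{The endpoint $r=2$ fails}
Let $(A,B)$ have density proportional to $e^{-a}$ on $\{0\le a\le T,\ |b|\le1-a/T\}$.
Put $X=(A+B,A-B)$. This vector is log-concave, and its correlation tends to $1/2$ as $T\to\infty$.
Let $g(t)=(1-|t-T+2|)_+$ and $h=g(x_1)-g(x_2)$.

Both terms of $h$ vanish off the event $\{A\ge T-4\}$, whose probability $\pi_T$ tends to $0$.
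On that event $|B|\le4/T$, so $\E h^2\le64\pi_T/T^2$.
Given the event, $T-A$ has density proportional to $ye^y$ on $[0,4]$.
Hence $\Var g(X_1)\ge c\pi_T-\pi_T^2$ for large $T$.
The ratio $\Var g(X_1)/\E h^2$ is unbounded.

\subsection{The dimension barrier}\label{sub:barrier}

\emph{One component.}
Let $G$ be standard Gaussian in $\R^{d-1}$, let $E$ be an independent unit exponential, and put $a=(d+1)/2$.
The pair $(|G|^2/2+E,\,G)$ has density proportional to $e^{-s}\one\{s\ge|y|^2/2\}$. Thus
\[
X=\bigl((|G|^2/2+E-a)/\sqrt a,\ G\bigr)
\]
is isotropic and log-concave.
The additive function $h=x_1-\sum_{j\ge2}(x_j^2-1)/(2\sqrt a)$ satisfies $h(X)=(E-1)/\sqrt a$.
So $\sigma(h)=\sqrt{2/(d+1)}$.
But $\E|X_1|\ge1/4$, because the density of $X_1$ is at most $1$.

\emph{Interactions.}
Take $k$ independent copies of this example in dimension $\lfloor d/k\rfloor$, and pad with Gaussian coordinates.
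The product of the $k$ functions $h$ has order $k$ and standard deviation at most $C_kd^{-k/2}$.
Let $S$ consist of the first coordinates of the copies. Then $g_S(t)=\prod_jt_j$.
For large $d$, the density $p_S$ is bounded below on $[-2,2]^k$, since standardized gamma densities converge to the Gaussian density.
On $J=[-1,1]^k$, taking the odd part in each variable is an $L^2$ contraction.
It fixes $g_S$ and annihilates every $g^-$ of order $k-1$.
So $\|g_S-g^-\|_{L^2(J)}\ge c_k$.

\emph{The whole decomposition.}
Let $X$ be uniform on the centered ball of radius $\sqrt{d+2}$. It is isotropic.
For $h=\sum_j(x_j^2-1)$ we have $\E h^2=4d/(d+4)\le4$.
The density of $X_1$ is at most $1$, so $\Pr(|X_1^2-1|\le1/5)\le1/2$. Therefore
\[
\sum_j\E|X_j^2-1|\ge\frac d{10}\ge\frac d{20}\,\|h\|_{L^2(P)} .
\]
Let the test covariates have the law of $(X_1,\dots,X_1)$.
This law has the training marginals, and $\E_Q|h|$ equals the left side.
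Take $Y=f^*=0$, $f=h$ and the absolute loss.
Then Proposition~\ref{prop:cert} requires $\Gamma\ge d/20$. \qed

\section{Worked examples}\label{sec:ex}

\begin{example}[A finite-sample certificate]
In Proposition~\ref{prop:cert}(b), let the training and test covariates lie in $[0,1]^d$.
The training law may be uniform on an unknown convex body.
Suppose $|Y-f(X)|\le1$ under $P$.
Declare bounds for $\kappa$ and the $L_j$, and a lower bound $v_0\ge0$ for $\E_P\Var(Y\mid X)$.
Let $\widehat R$ be the mean squared error of $f$ on $n$ held-out training points.
Take also $n$ unlabeled test points, and put $t=\sqrt{\log((4d+1)/\delta)/(2n)}$.
With probability at least $1-\delta$,
\[
\risk_Q(f)\le\risk_Q(f^*)+L\,\Gamma\,(\widehat R-v_0+t)_+^{1/2}+L\sum_jL_j\bigl(W_1(\widehat P_j,\widehat Q_j)+2t\bigr).
\]
This follows from Hoeffding's inequality and $2d$ applications of the Dvoretzky--Kiefer--Wolfowitz inequality.
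Each radius is computed by sorting and is estimated at rate $n^{-1/2}$.
\end{example}

\begin{example}[Sparse models and transformed features]
If $f$ and $f^*$ each have at most $s$ nonzero components, apply the theorems to a marginal of dimension at most $2s$.
This gives $\Gamma=C\sqrt\kappa\,s\log^4(2s)$, with no dependence on $d$.
Theorems~\ref{thm:one} and~\ref{thm:all} are also invariant under strictly monotone changes of individual features.
They therefore hold for every law with continuous marginals that shares its copula with a log-concave law.
The constants $\nu_j$ and $\kappa$ are then those of the log-concave law.
\end{example}

\section{Conclusion}

Under every well-conditioned log-concave design, an additive function controls its components.
The price is $\sqrt d$ for one component and, up to logarithms, $d$ for all of them.
These prices cannot be lowered.
They turn small training error into a certificate for every change of dependence.

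Two questions remain.
We do not know whether the logarithms in Theorem~\ref{thm:all} are needed.
We have not determined the best exponent $C_k$ in Theorem~\ref{thm:int}(b).

\end{document}
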